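# Matroid Sum-Of-Radii Clustering: A Near-Exponential Query Lower Bound in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

In sum of radii clustering with a matroid constraint, we must cover $n$ points by balls whose centers are independent in a matroid of rank $b$, and we pay the sum of the radii. Inamdar and Varadarajan gave a $(9+\epsilon)$-approximation that uses an independence oracle and runs in $b^{O(b)}\cdot n^{O(1)}$ time. They asked whether a constant approximation is possible in polynomial time. We show that, in the oracle model, their running time is optimal up to a polylogarithmic factor in the exponent. For every fixed $\rho\ge 1$, every randomized $\rho$-approximation needs $2^{b/(\log b)^{O(1)}}$ independence queries, even on instances with at most $2b$ points in the Euclidean plane. The bound uses no complexity assumption. As a warm-up, we show that the planar problem is NP-hard to approximate within a factor $\Omega(\log n)$ for explicit partition matroids, whereas on the line there is a polynomial-time 2-approximation for every matroid.

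**2012 ACM Subject Classification** Theory of computation → Facility location and clustering

**Keywords and phrases** Sum-of-radii Clustering, Matroids, Query Complexity

## 1 Introduction

A center-based clustering summarizes a set of points by a few representatives. Its quality can be measured by the largest distance from a point to its representative ($k$-center), by the total of these distances ($k$-median), or by the sum of the radii of the clusters. When only the number of centers is restricted, the last objective is the easiest to approximate. We show that it becomes the hardest when the centers are restricted by a matroid.

Let $P$ be a set of $n$ points with a metric $d$, and write $B(c,r)=\{p\in P: d(c,p)\le r\}$. A solution consists of centers $C\subseteq P$ and radii $r(c)\ge 0$ such that the balls $B(c,r(c))$ cover $P$. Its cost is $\sum_{c\in C}r(c)$.

For the constraint $|C|\le k$, Charikar and Panigrahy [5] obtained a constant approximation. Gibson et al. gave a quasi-polynomial approximation scheme [14], and showed that the planar problem can be solved to arbitrary precision in polynomial time [15]. Grandoni, Gupta and Yadav [16] gave an approximation scheme that is Fixed Parameter Tractable (FPT) in $k$, and a polynomial-time scheme has recently been announced [26]. Gadekar [13] proved that the exact problem is W[2]-hard.

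### 1.1 Clustering with a Matroid Constraint

In the Matroid Sum of Radii problem, $C$ must be independent in a given matroid $\mathcal M$ on $P$. For example, a *partition matroid* divides the points into types and limits the number of centers of each type. We denote the rank of $\mathcal M$ by $b$. A general matroid is accessed through an *independence oracle*, which reports whether a queried set is independent.

The problem was introduced by Inamdar and Varadarajan [19] in their work on capacitated clustering. They obtained a $(9+\epsilon)$-approximation in $b^{O(b)}\cdot n^{O(1)}$ time in the oracle model, and left open whether polynomial time suffices for some constant factor.

**Related Work**

Chen et al. [7] improved the factor to $3+\epsilon$, again in FPT time. The matroid versions of $k$-center and $k$-median have constant approximations in polynomial time [6, 21]. For Matroid Sum of Radii, the lower bounds inherited from the cardinality constraint do not exclude any constant factor greater than 1.

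Query lower bounds for exact matroid problems go back to Lovász [22] and to Jensen and Korte [20], who hide a single solution among many dependent candidates. Recent examples include [3, 9]. Hajiaghayi and Mittal [18] use a hidden matroid to limit the approximation ratio attainable with polynomially many queries for matroid $k$-parity. The construction closest to ours is that of Balcan and Harvey [2]. Given many nearly disjoint sets, they build a matroid in which any chosen ones have low rank and the others are independent.

### 1.2 Our Results and Techniques

Our main result (Theorem 13) is that for every constant $\rho\ge1$ there is a constant $A$ such that any randomized $\rho$-approximation in the oracle model needs $2^{b/\log^A b}$ queries. This holds for instances with $n\le 2b$ points in the Euclidean plane, and for algorithms with unlimited computation. Thus the factor $b^{O(b)}$ in [19] cannot be replaced by $2^{b^{1-\delta}}$ for any $\delta>0$, even if 9 is replaced by an arbitrarily large constant.

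The proof goes through a covering problem, in which we buy sets so that the elements left uncovered are independent in a matroid. We create exponentially many cheap candidate solutions, and let the matroid accept one of them, chosen in secret. The difficulty is that purchases can be combined. A $\rho$-approximation can afford several wrong candidates together, or a collection of sets unrelated to any candidate. All of these must be rejected without revealing the secret.

We deal with this in two steps. Using the decodable PCP of Gur, Minzer, Weissenberg and Zheng [17], we ensure that every cheap collection misses a constant fraction of what some few candidates jointly miss. We then need a matroid in which all these jointly missed sets have small rank. They overlap heavily and are often nested, so they are far from the nearly disjoint setting of [2]. Our main technical contribution (Lemma 4) constructs such a matroid. Moreover, any one candidate can be made feasible, in such a way that each query detects this change for only a constant number of candidates.

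**Covering in the Plane**

We begin with a reduction from the covering problem to planar clustering. By itself, it shows that the planar problem with an explicit partition matroid is NP-hard to approximate within $c\log n$, for some constant $c>0$ (Theorem 3). Two dimensions are necessary for both lower bounds, since the line admits a polynomial-time 2-approximation (Proposition 2).

Throughout, logarithms are to base 2, and $[q]=\{1,\dots,q\}$.

## 2 Covering in the Plane

A *set system* consists of a finite set $\Omega$ and a list $\mathcal S=(S_1,S_2,\dots)$ of subsets whose union is $\Omega$, where $S_i$ has a positive integer weight $w_i$. Empty and repeated sets are allowed. The *leftover* of a subcollection $\mathcal T$ is $Y(\mathcal T)=\Omega\setminus\bigcup_{S\in\mathcal T}S$. Given a matroid $\mathcal H$ on $\Omega$, we call $\mathcal T$ an *$\mathcal H$-cover* if its leftover is independent in $\mathcal H$.

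We represent each set by a group of points, so that buying the set corresponds to covering the group by one ball. A small ball could also buy a part of the set at a discount. To remove this advantage, we place several copies of the instance side by side.

▶ **Lemma 1.** *Consider a set system whose sets have size at most $q$. We can construct in polynomial time a set $P$ of at most $|\mathcal S|(q^2+1)$ points in the plane, and define maps $Y_1,\dots,Y_q:2^P\to2^\Omega$, such that the following hold for every matroid $\mathcal H$ on $\Omega$.*

1. *The sets $C\subseteq P$ for which all of $Y_1(C),\dots,Y_q(C)$ are independent in $\mathcal H$ form a matroid $\mathcal M(\mathcal H)$.*
2. *An $\mathcal H$-cover of weight $w$ yields a feasible solution for $(P,\mathcal M(\mathcal H))$ of cost at most $\sqrt2\,w$.*
3. *A feasible solution of cost $z$ yields, in polynomial time, an $\mathcal H$-cover of weight at most $3z$.*

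**Proof.** Let $W=\sum_i w_i$. Group $i$ contains the *hub* $o_i=(2iW,0)$. If $e$ is the $\ell$-th element of $S_i$, the group also contains the points
$$p(i,e,j)=o_i+\frac{w_i}{q}\,(j,\ell),\qquad j\in[q].$$
We say that $p(i,e,j)$ lies in *column* $j$. Different groups are at distance at least $W$. Define
$$Y_j(C)=\{e\in\Omega:\ p(i,e,j)\in C\text{ for every } i \text{ with } e\in S_i\}.$$

For item 1, fix $j$. In the dual matroid $\mathcal H^*$, replace each element $e$ by the parallel copies $p(i,e,j)$, and dualize the result. A set $C$ of points in column $j$ is independent in this matroid iff the elements having a copy outside $C$ span $\mathcal H^*$. This is equivalent to $Y_j(C)$ being independent in $\mathcal H$. Now $\mathcal M(\mathcal H)$ is the direct sum of these $q$ matroids and the free matroid on the hubs.

For item 2, let $\mathcal T$ be an $\mathcal H$-cover. Let $C$ contain all hubs, and all points of the groups $i$ with $S_i\notin\mathcal T$. Then $Y_j(C)=Y(\mathcal T)$ for every $j$, so $C$ is independent. We give $o_i$ radius $\sqrt2\,w_i$ if $S_i\in\mathcal T$, and give all other centers radius zero.

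For item 3, if $z\ge W$ we take all of $\mathcal S$. Otherwise, no ball meets two groups. Let $C$ be the set of centers, and let $\mathcal T_j$ consist of the sets $S_i$ such that some point of group $i$ in column $j$ is not in $C$. Then $Y(\mathcal T_j)\subseteq Y_j(C)$, so each $\mathcal T_j$ is an $\mathcal H$-cover.

A point of group $i$ that is not a center lies in a ball of radius $r\ge w_i/q$. Such a ball meets at most $2rq/w_i+1\le 3rq/w_i$ columns. It therefore accounts for at most $3rq$ of the total weight of $\mathcal T_1,\dots,\mathcal T_q$. This total is at most $3qz$, and we return the lightest $\mathcal T_j$. ◀

The construction uses one coordinate for the elements and another for the copies. With a single coordinate, the problem is easy to approximate.

▶ **Proposition 2.** *For points on a line, Matroid Sum of Radii has a polynomial-time 2-approximation in the oracle model.*

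**Proof.** Join consecutive points by edges whose lengths are their distances. Add a root, joined to every point by an edge of length zero. By weighted matroid intersection [10], we find a shortest spanning tree in which the neighbors of the root are independent in $\mathcal M$. Deleting the root leaves intervals, each containing one such neighbor. We make that neighbor a center, with radius equal to the length of its interval. The cost is the length of the tree.

In an optimal solution, the edges lying inside some ball have total length at most $2\,\mathrm{OPT}$. Together with the edges from the root to the optimal centers, they form a connected graph. Any spanning tree of this graph is one of the trees over which we minimized. ◀

▶ **Theorem 3.** *There is a constant $c>0$ such that Matroid Sum of Radii is NP-hard to approximate within $c\log n$, even for points in the Euclidean plane and an explicitly given partition matroid.*

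**Proof.** Set Cover with $N$ elements and $N^{O(1)}$ sets is NP-hard to approximate within $c_0\log N$, for some constant $c_0>0$ [8]. Apply Lemma 1 with $q=N$, unit weights, and the matroid $\mathcal H$ whose only independent set is $\emptyset$. The $\mathcal H$-covers are the ordinary set covers. For each $e$ and $j$, the matroid $\mathcal M(\mathcal H)$ forbids taking all of the points $p(\cdot,e,j)$, and it imposes no other constraint. It is thus a partition matroid. We have $n=N^{O(1)}$, and a $\rho$-approximate clustering gives a $3\sqrt2\,\rho$-approximate set cover. ◀

## 3 The Query Lower Bound

We first construct the matroids, and then a set system to which they apply.

**Notation**

Let $(U_x)_{x\in\mathcal X}$ be a finite family of subsets of $\Omega$. Later, $x$ will be a candidate solution and $U_x$ will contain its leftover. For $J\subseteq\mathcal X$, let $F_J=\bigcap_{x\in J}U_x$, with $F_\emptyset=\Omega$. For a family $\mathcal J$ of subsets of $\mathcal X$, let $F(\mathcal J)=\bigcup_{J\in\mathcal J}F_J$. Two sets are *incomparable* if neither contains the other, and an *antichain* is a family of pairwise incomparable sets.

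**The Hidden Matroid**

▶ **Lemma 4.** *For every integer $D\ge1$ and every $\theta>0$, there are integers $s\ge2$ and $Z$ with the following property. Let $\eta=1/s$, let $N=|\Omega|$ be sufficiently large in terms of $D$ and $\theta$, and suppose that*
$$|F_J|\le 2\eta^{|J|}N\qquad\text{for all } J\subseteq\mathcal X \text{ with } |J|\le 2D+1. \tag{1}$$
*Then there are matroids $\mathcal H_\bot$ and $(\mathcal H_x)_{x\in\mathcal X}$ on $\Omega$ such that:*

1. *If $|Y\cap F_J|\ge\theta\eta^{|J|}N$ for some $J$ with $|J|\le D$, then $Y$ is dependent in $\mathcal H_\bot$.*
2. *$U_x$ is independent in $\mathcal H_x$.*
3. *For each $Y\subseteq\Omega$, there are at most $Z$ values of $x$ for which $\mathcal H_x$ and $\mathcal H_\bot$ disagree on the independence of $Y$.*

**Proof.** We give each $F_J$ a capacity, and extend the capacities to unions by inclusion–exclusion. As in [2], we verify the exchange axiom by uncrossing tight constraints.

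**Capacities.** Let
$$K=16^{D+1},\qquad \delta=\frac{2^{-4^D}}{4},\qquad \sigma=\frac{\delta}{4^DK}.$$
Choose an integer $\kappa>\max\{2/\theta,\ 4\sigma^{-2D^2}\}$, and set $s=\kappa^{2D+2}$. Define
$$h_j=\lambda\,\eta^j\,\kappa^{2j-2D-1}\,\sigma^{j(j-1)/2}\quad(0\le j\le 2D),\qquad h_j=0\quad(j>2D).$$
Here $\lambda\in[N,2N]$ is a multiple of the integer $s^{2D}\kappa^{2D+1}\sigma^{-2D^2}$, which exists for large $N$. The $h_j$ are then integers, and they are non-increasing. We write $h(J)=h_{|J|}$.

For sets $A,J$ of size at most $2D$, comparing exponents gives
$$h(A\cup J)\,h(A\cap J)\le\sigma^{|A\setminus J|\cdot|J\setminus A|}\,h(A)\,h(J). \tag{2}$$
(Equality holds if $|A\cup J|\le2D$, and otherwise the left side is zero.) The choice of $\kappa$ and assumption (1) also give
$$h(J)\le 2N\eta^{|J|}/\kappa<\theta\eta^{|J|}N\qquad\text{if } |J|\le D, \tag{3}$$
$$h(J)\ge N\eta^{|J|}\kappa\sigma^{2D^2}>2|F_J|\qquad\text{if } D<|J|\le 2D, \tag{4}$$
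$$h(J)\ge N\eta^{|J|+1}\kappa\sigma^{2D^2}>2|U_x\cap F_J|\qquad\text{if } |J|\le 2D,\ x\notin J. \tag{5}$$

For a family $\mathcal J$, define the integer
$$g(\mathcal J)=\sum_{\emptyset\ne\mathcal K\subseteq\mathcal J}(-1)^{|\mathcal K|+1}\,h\Big(\bigcup\mathcal K\Big).$$
Let $\mathcal J\vee\mathcal J'$ consist of the minimal members of $\mathcal J\cup\mathcal J'$. Let $\mathcal J\wedge\mathcal J'$ consist of the minimal sets of the form $J\cup J'$ with $J\in\mathcal J$ and $J'\in\mathcal J'$. Then $F(\mathcal J\vee\mathcal J')=F(\mathcal J)\cup F(\mathcal J')$ and $F(\mathcal J\wedge\mathcal J')=F(\mathcal J)\cap F(\mathcal J')$. Furthermore,
$$g(\mathcal J\vee\mathcal J')+g(\mathcal J\wedge\mathcal J')=g(\mathcal J)+g(\mathcal J'). \tag{6}$$
To see this, use Möbius inversion to write $h(J)=\sum_{J\subseteq A\subseteq\mathcal X}\mu(A)$, where $\mu$ may take negative values. By inclusion–exclusion, $g(\mathcal J)$ is the sum of $\mu(A)$ over the sets $A$ that contain a member of $\mathcal J$. The operations $\vee$ and $\wedge$ take the union and the intersection of these ranges of summation.

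**Independent sets.** A family $\mathcal J$ of sets of size at most $2D$ is *$k$-sparse* if
$$\sum_{J\in\mathcal J:\ J\supseteq A}h(J)\le k\,h(A)\qquad\text{for every }A\subseteq\mathcal X.$$
It is *admissible* if it is a $K$-sparse antichain. Subfamilies of admissible families are admissible.

Fix $\mathcal A\subseteq\mathcal X$. We call $I\subseteq\Omega$ *$\mathcal A$-independent* if
$$|I\cap F(\mathcal J)|\le g(\mathcal J)\qquad\text{for every admissible family $\mathcal J$ of subsets of }\mathcal A. \tag{7}$$
A single set of size at most $2D$ forms an admissible family. Hence (7) implies $|I\cap F_J|\le h(J)$ for all $J\subseteq\mathcal A$ with $|J|\le2D$. The next four claims are used to show that the $\mathcal A$-independent sets form a matroid.

▷ **Claim 5.** If $\mathcal J$ is $k$-sparse, then $\sum_{J\in\mathcal J}h(A\cup J)\le4^Dk\,h(A)$ for every $A\subseteq\mathcal X$. If also $k\le K$, then the sets $J$ incomparable with $A$ contribute at most $\delta\,h(A)$ to this sum.

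*Proof.* If $|A|>2D$, all terms vanish. Otherwise, group the sets $J$ by $B=A\cap J$, which has at most $4^D$ values. By (2) and sparsity, each group contributes at most
$$\frac{h(A)}{h(B)}\sum_{J\in\mathcal J:\ J\supseteq B}h(J)\le k\,h(A).$$
For incomparable sets, (2) gives an additional factor $\sigma$, and $4^DK\sigma=\delta$. ◁

▷ **Claim 6.** If $\mathcal J$ is admissible and $J\in\mathcal J$, then $g(\mathcal J)-g(\mathcal J\setminus\{J\})\ge h(J)/2$. Consequently, $g(\mathcal J)\ge\frac12\sum_{J\in\mathcal J}h(J)$.

*Proof.* The difference equals
$$h(J)+\sum_{\emptyset\ne\mathcal K\subseteq\mathcal J\setminus\{J\}}(-1)^{|\mathcal K|}\,h\Big(J\cup\bigcup\mathcal K\Big).$$
Consider a set $A=J\cup\bigcup\mathcal K$ that gives a nonzero term of the sum. It has size at most $2D$, so it arises from at most $2^{4^D}$ families $\mathcal K$.

Since $\mathcal J$ is an antichain, $A\ne J$. Thus $A$ ends a chain $J=A_0\subsetneq A_1\subsetneq\dots\subsetneq A_i=A$ with $i\ge1$, where $A_{\ell+1}=A_\ell\cup J_\ell$ for some $J_\ell\in\mathcal J\setminus\{J\}$. The set $J_\ell$ is not contained in $A_\ell$. It does not contain $A_\ell$ either, because it does not contain $J$.

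Applying Claim 5 at each step, the sum of $h(A_i)$ over all chains of length $i$ is at most $\delta^ih(J)$. The sum over $\mathcal K$ therefore has absolute value at most
$$2^{4^D}\sum_{i\ge1}\delta^i\,h(J)\le 2^{4^D}\cdot2\delta\,h(J)=h(J)/2.$$
The second statement follows by deleting the members of $\mathcal J$ one at a time. ◁

Now fix an $\mathcal A$-independent set $I$. Call $J\subseteq\mathcal A$ *loaded* if $|J|\le2D$ and $|I\cap F_J|\ge h(J)/2$. By (4), a loaded set has size at most $D$.

▷ **Claim 7.** Every antichain of loaded sets is 4-sparse.

*Proof.* Let $\mathcal J$ be an inclusion-wise minimal counterexample, and let $A$ violate the sparsity condition. By minimality, every member of $\mathcal J$ contains $A$, so $\sum_{J\in\mathcal J}h(J)>4h(A)$. Deleting one member leaves a 4-sparse family, and $h$ is non-increasing, so $\mathcal J$ is 5-sparse.

The set $A$ and all unions of two members of $\mathcal J$ are subsets of $\mathcal A$ of size at most $2D$. Using (7) for these sets, and then Claim 5, we get
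$$h(A)\ge|I\cap F_A|\ge\sum_{J\in\mathcal J}\Big(|I\cap F_J|-\sum_{J'\in\mathcal J\setminus\{J\}}|I\cap F_{J\cup J'}|\Big)\ge\Big(\frac12-\delta\Big)\sum_{J\in\mathcal J}h(J).$$
As $\delta\le1/4$, the right side exceeds $h(A)$, a contradiction. ◁

Call an admissible family of subsets of $\mathcal A$ *tight* if $I$ satisfies (7) for it with equality.

▷ **Claim 8.** If $\mathcal J$ and $\mathcal J'$ are tight, then so is $\mathcal J\vee\mathcal J'$.

*Proof.* For $J\in\mathcal J$, tightness and Claim 6 give
$$|I\cap F_J|\ge|I\cap F(\mathcal J)|-|I\cap F(\mathcal J\setminus\{J\})|\ge g(\mathcal J)-g(\mathcal J\setminus\{J\})\ge h(J)/2.$$
Thus all members of $\mathcal J$, and likewise of $\mathcal J'$, are loaded. By Claim 7, the families $\mathcal J$, $\mathcal J'$ and $\mathcal J\vee\mathcal J'$ are 4-sparse.

The members of $\mathcal J\wedge\mathcal J'$ have size at most $2D$. For any $A$, the sum of $h$ over the members containing $A$ is at most
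$$\sum_{J\in\mathcal J}\sum_{J'\in\mathcal J'}h(A\cup J\cup J')\le(4^{D+1})^2\,h(A)=K\,h(A),$$
by two applications of Claim 5. Hence both $\mathcal J\vee\mathcal J'$ and $\mathcal J\wedge\mathcal J'$ are admissible, and $I$ satisfies (7) for both. By (6) and the tightness of $\mathcal J$ and $\mathcal J'$, the sum of these two inequalities is an equality. So each is an equality. ◁

**The matroid axioms.** The empty set is $\mathcal A$-independent by Claim 6, and (7) is preserved under taking subsets. Let $I$ and $I'$ be $\mathcal A$-independent, and suppose that no $e\in I'\setminus I$ can be added to $I$. Since $g$ is integer-valued, each such $e$ lies in $F(\mathcal J_e)$ for some family $\mathcal J_e$ that is tight for $I$. The empty family is tight as well. By Claim 8, there is a single tight family $\mathcal J$ with $I'\setminus I\subseteq F(\mathcal J)$. Then
$$|I'|=|I'\cap F(\mathcal J)|+|I'\setminus F(\mathcal J)|\le g(\mathcal J)+|I\setminus F(\mathcal J)|=|I|.$$
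This proves the exchange axiom.

**The three properties.** Let $\mathcal H_\bot$ be the matroid for $\mathcal A=\mathcal X$, and let $\mathcal H_x$ be the matroid for $\mathcal A=\mathcal X\setminus\{x\}$. Item 1 follows from (3). For item 2, let $\mathcal J$ be an admissible family of subsets of $\mathcal X\setminus\{x\}$. By (5) and Claim 6,
$$|U_x\cap F(\mathcal J)|\le\sum_{J\in\mathcal J}h(J)/2\le g(\mathcal J).$$

For item 3, a set that is independent in $\mathcal H_\bot$ is independent in every $\mathcal H_x$. If $Y$ is dependent in $\mathcal H_\bot$, fix an admissible family $\mathcal J$ for which $Y$ violates (7). Then $Y$ is dependent in $\mathcal H_x$ for every $x\notin\bigcup\mathcal J$. Sparsity with $A=\emptyset$ gives $|\mathcal J|\le Kh_0/h_{2D}$. We may therefore take $Z=\lceil2DKh_0/h_{2D}\rceil$, which depends only on $D$ and $\theta$. This finishes the proof of Lemma 4. ◀

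**Tests**

We use the following decodable PCP. The notion originates in work of Moshkovitz and Raz [24]. In our statement, the constraint and the decoder of an edge are merged into one function, which returns $\bot$ when the constraint fails.

▶ **Theorem 9** (Gur, Minzer, Weissenberg and Zheng [17, Definition 1.3 and Theorem 1.6]). *For every $\epsilon>0$ there is an integer $L$ such that, for every finite alphabet $\Gamma$, there is a constant $a_0$ with the following property. Let $\mathcal X\subseteq\Gamma^t$ be the set accepted by a circuit of size $\ell$ with binary gates over $\Gamma$. Then there are a graph $(V,E)$ with $|V|+|E|\le\ell\log^{a_0}\ell$, an alphabet $\Sigma$ of size $O_{\epsilon,|\Gamma|}(1)$, distributions $\mathcal P_1,\dots,\mathcal P_t$ on $E$, and functions $f_{i,e}:\Sigma^2\to\Gamma\cup\{\bot\}$, such that the following hold for uniform $i\in[t]$ and $e=(u,v)\sim\mathcal P_i$.*

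1. *For every $x\in\mathcal X$ there is $\pi:V\to\Sigma$ such that $f_{i,e}(\pi(u),\pi(v))=x_i$ with probability 1.*
2. *For every $\pi:V\to\Sigma$ there is $\mathcal L\subseteq\mathcal X$ with $|\mathcal L|\le L$ such that $f_{i,e}(\pi(u),\pi(v))\notin\{\bot\}\cup\{x_i:x\in\mathcal L\}$ with probability at most $\epsilon$.*

It is essential for us that $L$ does not depend on $\Gamma$. We need an unweighted version of this theorem with small degrees. A *test* $\tau$ consists of two distinct variables $u_\tau,v_\tau$ and a function $f_\tau:\Sigma^2\to\Gamma\cup\{\bot\}$. For an assignment $\pi$ of the variables, we abbreviate $f_\tau(\pi(u_\tau),\pi(v_\tau))$ to $f_\tau(\pi)$.

▶ **Lemma 10.** *For every $\epsilon>0$ there is an integer $L$ such that, for every $\gamma>0$, there is a constant $a$ with the following property. For all large $t$, there is a list of $m$ tests, with $t\le m\le t\log^at$, over alphabets of size $O_{\epsilon,\gamma}(1)$. Each variable occurs in at least one and at most $\log^at$ tests. There is also a set $\mathcal X$ of $2^t$ codewords, each of which gives a symbol $x(\tau)\in\Gamma$ to every test $\tau$, such that:*

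1. *Distinct codewords give the same symbol to at most $\gamma m$ tests.*
2. *For at least $2^{t/2}$ codewords $x$, there is an assignment $\pi$ with $f_\tau(\pi)=x(\tau)$ for all $\tau$. We call these codewords* candidates.
3. *For every assignment $\pi$, there is a set $\mathcal L$ of at most $L$ codewords such that $f_\tau(\pi)\in\{\bot\}\cup\{x(\tau):x\in\mathcal L\}$ for all but at most $\epsilon m$ tests.*

**Proof.** Let $L$ be given by Theorem 9 for $\epsilon/2$. We start with a standard random linear code. Let $r=\lceil6/\gamma\rceil$ and $\Gamma=\mathbb F_2^{r+1}$, and choose independent uniform $t\times t$ Toeplitz matrices $T_1,\dots,T_r$ over $\mathbb F_2$. Encode $\xi\in\mathbb F_2^t$ by the word whose $i$-th symbol is $(\xi_i,(T_1\xi)_i,\dots,(T_r\xi)_i)$.

For $\xi\ne0$, the vectors $T_j\xi$ are independent and uniform. The word thus has at least $\gamma t/2$ zero symbols with probability at most $2^t2^{-r\gamma t/2}\le2^{-2t}$. By a union bound and linearity, we can fix the matrices so that distinct codewords agree in at most $\gamma t/2$ positions. Let $\mathcal X$ be this code.

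To check membership in $\mathcal X$, we read off $\xi$ and recompute the $r$ products. Each is a multiplication of polynomials, so the check has a circuit of size $t(\log t)^{O(1)}$ [4]. Apply Theorem 9 to this circuit with error $\epsilon/2$.

Next, sample $m$ pairs $(i,e)$ independently from the distribution in the theorem. Each gives a test $\tau$ with $f_\tau=f_{i,e}$, and we set $x(\tau)=x_i$. By Hoeffding's inequality, item 1 fails for a fixed pair of codewords with probability at most $\exp(-\gamma^2m/2)$. Item 3 fails for a fixed assignment, with its list from Theorem 9, with probability at most $\exp(-\epsilon^2m/2)$. There are at most $4^t$ pairs and $|\Sigma|^{|V|}$ assignments. Hence some sample satisfies both items if $m$ is a large enough constant multiple of $|V|+t$. At this point, every codeword $x$ has an assignment $\pi_x$ as in item 2.

It remains to bound the degrees. Call a variable *heavy* if it occurs in more than $(4m/t)\log|\Sigma|$ tests. There are at most $t/(2\log|\Sigma|)$ heavy variables, so they can be assigned in at most $2^{t/2}$ ways. Some assignment $\pi^*$ of the heavy variables therefore agrees with $\pi_x$ for at least $2^{t/2}$ codewords $x$.

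Substitute the values of $\pi^*$ into the functions $f_\tau$. Replace each occurrence of a heavy variable by a fresh variable, which the function ignores, and discard unused variables. Items 1 and 2 hold. Item 3 is preserved, because the outputs of the new tests under any assignment are the outputs of the old tests under an assignment extending $\pi^*$. Every degree is now $(\log t)^{O(1)}$. ◀

**The Set System**

Fix $\rho\ge1$. We choose constants in the following order.

- Let $D=\lceil30\rho\rceil$, $R=8D^3$ and $\epsilon=1/(8R)$.
- Let $L$ be given by Lemma 10 for $\epsilon$, and let $\theta=2^{-RL-D-2}$.
- Let $s$, $\eta=1/s$ and $Z$ be given by Lemma 4 for $D$ and $\theta$.
- Let $\gamma=\eta^{2D+1}/(2D+1)^2$.

Take the tests of Lemma 10 for these $\epsilon$ and $\gamma$, and a large $t$. Our set system is a variant of the gadget used by Lund and Yannakakis [23] and Feige [11] for Set Cover. Let $\Omega$ consist of all tuples $(\tau,y,y',z)$, where $\tau$ is a test, $y,y':\Sigma\to\{0,1\}$ and $z:\Gamma\to[s]$. Let $N=|\Omega|$, and note that $N/m$ is bounded by a constant. There are three kinds of sets.

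- For each variable $v$ and each $\alpha\in\Sigma$, the set $S_{v,\alpha}$ contains the tuples with $u_\tau=v$ and $y(\alpha)=0$, and the tuples with $v_\tau=v$ and $y'(\alpha)=0$. Its weight is the number of tests containing $v$.
- For each test $\tau$ and each pair with $f_\tau(\alpha,\beta)\ne\bot$, the set $S_{\tau,\alpha,\beta}$ contains the tuples of $\tau$ with $y(\alpha)=y'(\beta)=1$ and $z(f_\tau(\alpha,\beta))\ne1$. Its weight is 1.
- Every singleton is a set of weight $Dm$. These only ensure that the union of all sets is $\Omega$.

For $x\in\mathcal X$, define
$$U_x=\{(\tau,y,y',z):\ z(x(\tau))=1\}.$$
If the codewords in $J$ give distinct symbols to $\tau$, then $F_J$ contains an $\eta^{|J|}$ fraction of the tuples of $\tau$. At most $\binom{|J|}{2}\gamma m$ tests fail this condition. So for $|J|\le2D+1$,
$$|F_J|\le\Big(\eta^{|J|}+\tbinom{|J|}{2}\gamma\Big)N\le2\eta^{|J|}N.$$
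Thus (1) holds, and Lemma 4 provides matroids $\mathcal H_\bot$ and $\mathcal H_x$.

▶ **Lemma 11.** *For every candidate $x$, there is an $\mathcal H_x$-cover of weight $3m$.*

**Proof.** Let $\pi$ be the assignment for $x$. Take $S_{v,\pi(v)}$ for every variable $v$, and $S_{\tau,\pi(u_\tau),\pi(v_\tau)}$ for every test $\tau$. The weight is $2m+m$. A tuple that avoids the chosen sets of the first kind has $y(\pi(u_\tau))=y'(\pi(v_\tau))=1$. If it also avoids those of the second kind, then $z(x(\tau))=1$. The leftover is therefore contained in $U_x$, which is independent in $\mathcal H_x$. ◀

▶ **Lemma 12.** *Every $\mathcal H_\bot$-cover has weight greater than $Dm/2$.*

**Proof.** Let $\mathcal T$ have weight at most $Dm/2$. It contains no set of the third kind. Define
$$\Lambda_v=\{\alpha:S_{v,\alpha}\in\mathcal T\},\qquad\Lambda_\tau=\{(\alpha,\beta):S_{\tau,\alpha,\beta}\in\mathcal T\}.$$
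The weight of $\mathcal T$ is the sum of $|\Lambda_{u_\tau}|+|\Lambda_{v_\tau}|+|\Lambda_\tau|$ over all tests. Call a test *short* if its term is at most $D$. At least $m/2$ tests are short. Call a pair $(\alpha,\beta)\in\Lambda_\tau$ *matched* if $\alpha\in\Lambda_{u_\tau}$ and $\beta\in\Lambda_{v_\tau}$.

We first find a few codewords that explain the matched pairs. Draw $R$ independent assignments, each giving every variable $v$ an independent uniform value from $\Lambda_v$ (or any value, if $\Lambda_v=\emptyset$). A matched pair of a short test $\tau$ is the value of $(u_\tau,v_\tau)$ in a given assignment with probability at least $D^{-2}$. Hence the probability that some matched pair of $\tau$ appears in none of the assignments is at most $D\exp(-R/D^2)\le1/8$. Fix the assignments so that this happens for at most $m/8$ short tests.

Apply item 3 of Lemma 10 to each assignment, and let $\mathcal L$ be the union of the resulting lists. Then $|\mathcal L|\le RL$, and at most $R\epsilon m=m/8$ tests are exceptions for some assignment. This leaves at least $m/4$ short tests $\tau$ in which every matched pair satisfies $f_\tau(\alpha,\beta)=x(\tau)$ for some $x\in\mathcal L$.

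For each of these tests, choose one such codeword per matched pair. This gives a set $J_\tau\subseteq\mathcal L$ of size at most $D$. By the pigeonhole principle, some $J$ equals $J_\tau$ for at least $2^{-RL-2}m$ tests.

Fix a test with $J_\tau=J$, and consider its tuples that satisfy the following conditions.

- $y(\alpha)=1$ for all $\alpha\in\Lambda_{u_\tau}$, and $y'(\beta)=1$ for all $\beta\in\Lambda_{v_\tau}$.
- For each unmatched $(\alpha,\beta)\in\Lambda_\tau$, we have $y(\alpha)=0$ if $\alpha\notin\Lambda_{u_\tau}$, and $y'(\beta)=0$ otherwise.
- $z(x(\tau))=1$ for all $x\in J$.

The first two conditions are consistent and prescribe at most $D$ bits. So at least a $2^{-D}\eta^{|J|}$ fraction of the tuples of $\tau$ qualify, and they all lie in $F_J$.

The first condition keeps these tuples out of the sets $S_{v,\alpha}\in\mathcal T$. The second keeps them out of the sets of unmatched pairs, and the third out of the sets of matched pairs. Therefore
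$$|Y(\mathcal T)\cap F_J|\ge2^{-RL-2}\cdot2^{-D}\eta^{|J|}N=\theta\eta^{|J|}N.$$
By item 1 of Lemma 4, $Y(\mathcal T)$ is dependent in $\mathcal H_\bot$. ◀

▶ **Theorem 13.** *For every constant $\rho\ge1$ there is a constant $A$ such that the following holds for all sufficiently large $n$. There are a set $P$ of $n$ points in the Euclidean plane and a distribution over matroids on $P$, each of rank $b\ge n/2$, on which every randomized algorithm making at most $2^{n/\log^An}$ independence queries finds a $\rho$-approximate solution to Matroid Sum of Radii with probability at most $2^{-n/\log^An}$.*

*In particular, in the oracle model there is no constant approximation that runs in $2^{b^{1-\delta}}\cdot n^{O(1)}$ time, for any fixed $\delta>0$.*

**Proof.** Our set system has $O(m)$ sets, each of size at most $q=O(\log^at)$. For large $t$, Lemma 1 turns it into at most $t\log^{3a+1}t$ points. Given $n$, let
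$$t=\Big\lfloor\frac{n}{2\log^{3a+1}n}\Big\rfloor,\qquad A=3a+2.$$
This gives at most $n/2$ points. Add empty sets of weight 1 to the set system until there are exactly $n$ points. Each contributes only a hub, and Lemmas 11 and 12 remain valid. The hubs are independent, so the rank is at least $n/2$.

Write $\mathcal M_x=\mathcal M(\mathcal H_x)$ and $\mathcal M_\bot=\mathcal M(\mathcal H_\bot)$. The input is $\mathcal M_x$ for a uniformly random candidate $x$. By Lemmas 1 and 11, its optimal cost is at most $3\sqrt2\,m<5m$. By Lemmas 1 and 12, every feasible solution for $\mathcal M_\bot$ costs more than $Dm/6\ge5\rho m$.

Say that $C\subseteq P$ *exposes* $x$ if $\mathcal M_x$ and $\mathcal M_\bot$ disagree on the independence of $C$. This requires $\mathcal H_x$ and $\mathcal H_\bot$ to disagree on one of $Y_1(C),\dots,Y_q(C)$. By item 3 of Lemma 4, each $C$ exposes at most $qZ$ candidates.

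Consider an algorithm that makes at most $Q$ queries. Fix its random bits and run it on $\mathcal M_\bot$. Its queries and its final set of centers expose at most $(Q+1)qZ$ candidates in total. For any other candidate $x$, the run on $\mathcal M_x$ is identical. If its output is feasible for $\mathcal M_x$, then it is also feasible for $\mathcal M_\bot$. It thus costs more than $5\rho m$, and is not $\rho$-approximate.

Averaging over the random bits, the probability of success is at most $(Q+1)\,qZ\,2^{-t/2}$. For large $n$ we have $n/\log^An\le t/5$. If $Q\le2^{n/\log^An}$, the probability of success is therefore at most $2^{-t/5}\le2^{-n/\log^An}$. The last statement follows because $b\le n$. ◀

## 4 Conclusion

Together with the algorithm of [19], our lower bound shows that for every fixed ratio greater than 9, the best possible dependence on the rank in the oracle model is $2^{b^{1\pm o(1)}}$. This is so both in general metrics and in the plane. The polylogarithmic loss in our exponent comes from the length of the decodable PCP, and we leave open whether $2^{\Omega(b)}$ queries are necessary. Our reduction relies on the matroid to link distant points, so it gives no lower bound for the capacitated problem studied in [1, 12, 19, 25].
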